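# Accuracy vs. Order-Preservation: How Far Can a Learner Outperform Nearest Neighbors If Its Data Can Be Ranked?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance scores are used to choose training data, so they should be *order-preserving*: exchanging a point for a higher-scored one should not hurt, whatever else is in the training set. Jia et al. showed that the Shapley value has this property for the $K$-nearest neighbor ($K$NN) classifier at a single validation point.

*Can a much stronger learner have the same property?* We prove a converse to their result. We consider noiseless binary tasks drawn from an arbitrary distribution, on a finite input space of any size. Error is measured under the worst input distribution chosen independently of the task, and training sets may contain repeated points. Suppose a learner has error $\epsilon$ with $n$ samples and admits an order-preserving ranking for each task and validation point. Then, for fixed $\delta>0$, $K$NN has error at most $\epsilon+\delta$ with $\exp(\mathrm{polylog}\,n)$ samples, over an embedding formed by the labels of $\mathrm{polylog}\,n$ independently drawn tasks. Any further gain in accuracy forces an equally large violation of order-preservation, for every importance measure.

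For example, learning which of $d$ features equals the label takes $O(\log d)$ samples at constant error, but order-preserving learners need $\exp(\Omega(d^{1/7}))$. A randomized order-preserving learner achieves $\exp(\tilde O(\sqrt d))$.

## 1. Introduction

Data summarization, acquisition and cleaning often start by giving each training point a score, such as its leave-one-out (LOO) value [5] or its Shapley value [3, 4]. The scores are computed once and are then used on training sets other than the original one. Jia et al. [1] isolated the property that justifies this practice, order-preservation, and established it for the Shapley value of $K$NN. They noted that general learners are hard to analyze, and recommended $K$NN over a pre-trained embedding as a scalable surrogate. This leaves two questions.

**Q1: Order-Preservation vs. Accuracy?** One might hope that a better score, or a learner designed for the purpose, would combine reliable rankings with the sample efficiency of feature learning. *How accurate can a learner be if its training points can be ranked at all?*

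**Q2: $K$NN vs. All Other Order-Preserving Learners?** $K$NN was chosen because its Shapley values are cheap to compute [2]. *How much is lost by this choice, compared with the best order-preserving learner and unlimited computation?*

**Technical Contributions.** We answer both questions, up to quasi-polynomial changes in sample size at fixed additive error. The setting, given in Section 2, has noiseless binary labels, a random task, a worst-case input distribution, and utilities at single validation points.

- For every task distribution and every learner, the error plus the violation of order-preservation is at least a geometric quantity, up to an additive $\delta$. That quantity is the error of the best task-independent partition of the inputs into $\exp(\mathrm{polylog}\,n)$ cells (Theorem 1). No stability, smoothness or efficiency is assumed.
- $K$NN over an embedding built from sampled tasks attains this quantity (Theorem 2). With quasi-polynomially many samples, it therefore matches every order-preserving learner (Theorem 3).
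- For selecting one feature out of $d$, we find the limiting trade-off between error and violation when $d\ll n\le\exp(o(d^{1/7}))$ (Theorem 4). We also show that the number of cells in Theorem 1 cannot be made polynomial (Theorem 5).

## 2. Background: Learning and Data Importance

Let $X$ be a finite set of inputs. None of our general bounds depends on $|X|$. A *task* is a map $f:X\to\{0,1\}$, and $\pi$ is an arbitrary distribution over tasks.

A learner $\mathcal A$, which may know $\pi$, maps a multiset of $n$ labeled points and a validation input to a probability of predicting $1$. For $T=(u_1,\dots,u_n)\in X^n$, the utility $U_{f,x}(T)$ is the probability of predicting $f(x)$ at $x$ after training on the points $(u_i,f(u_i))$. The learner may also draw an independent *seed* in advance, such as an embedding or an initialization. In that case $U$ is conditional on the seed. We define

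$$\mathrm{err}_n(\mathcal A)=\max_P\ \mathbb E\,[1-U_{f,x}(T)],$$

where $P$ ranges over distributions on $X$, and the seed, $f\sim\pi$ and $(T,x)\sim P^{n+1}$ are independent.

### 2.1 Importance Scores and Their Known Limits

**Positive results.** Besides $K$NN [1], Shapley rankings are reliable when the utility is a monotone function of a sum of scores, as for kernel smoothers (Wang et al. [6]). The underlying notion is Isbell's desirability order on the players of a game [11]. Tian et al. [7] argue that utilities at single validation points are much better suited to scoring than validation accuracy is, and prove a guarantee under a sign-consistency assumption. We work in this favorable single-point case.

**Negative results.** Wang et al. [6] show that Shapley values cannot compare subsets when the utility is an arbitrary set function. Ayed and Hayou [9] and Bai and Zhi [8] prove limits of score-based selection for particular training procedures and models. These results leave open whether a different learner could avoid the difficulty. Lower bounds for learning a single feature are known for kernel-type algorithms [10]. We restrict the learner only through the rankability of its data.

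### 2.2 $K$NN over a Pre-trained Embedding

We model pre-training in an idealized way. Draw $f_1,\dots,f_m\sim\pi$ independently of each other and of the target, and embed $x$ as $(f_1(x),\dots,f_m(x))$. This embedding is the seed.

Neighbors are found in Hamming distance. Ties are broken by independent uniform tags on the training points, which are averaged over in $U$. We take $K$ odd.

- The *majority* rule predicts the majority label of the $K$ neighbors.
- The *soft* rule predicts the label of a random one of them.

The soft rule gives the utility used in [1]. For fixed tags and distances, its $N$ Shapley values take $O(N\log N)$ time per validation point [2].

## 3. Theoretical Comparison Between $K$NN and Other Learners

All proofs are in the appendix. Throughout, $n\ge1$, $0<\delta\le1/4$ and

$$L=1+\ln(n/\delta).$$

### 3.1 Performance Metric: Reversal

A *ranking* is a linear order $\preceq$ on $X$. We write $T\preceq T'$ if $u_i\preceq u_i'$ for every $i$.

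**Definition 1.** The *reversal* of a learner is

$$\mathrm{rev}_{f,x}=\min_{\preceq}\ \max_{T\preceq T'}\ \big[U_{f,x}(T)-U_{f,x}(T')\big],\qquad \mathrm{rev}_n(\mathcal A)=\max_x\ \mathbb E\,[\mathrm{rev}_{f,x}],$$

where the expectation is over $f\sim\pi$ and the seed. The learner is *order-preserving* if $\mathrm{rev}_n(\mathcal A)=0$.

The reversal is the largest loss caused by replacing each training point with one ranked at least as high, under the best possible ranking. That ranking may depend on the learner, its seed, the true task, the validation point and the whole pool $X$. A lower bound on the reversal therefore applies to LOO values, Shapley values and every other score assigned to the pool.

Zero reversal means that, under some ranking, $u\preceq v$ implies $\mathbb E\,U(T\cup\{u\})\le\mathbb E\,U(T\cup\{v\})$ for every random $T$ of $n-1$ points. This is the definition of [1] with two changes. We ask only for weak inequalities. We also require that ties can be broken consistently, since otherwise a constant score would qualify.

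**Lemma 1.** Both $K$NN rules are order-preserving, with one ranking for all sample sizes.

A difference of two Shapley values is an average of differences $U(T\cup\{v\})-U(T\cup\{u\})$ [4]. Hence, whenever one ranking works for all sample sizes, the Shapley values are nondecreasing along it. The issue is for which learners such a ranking exists.

### 3.2 The Best Accuracy Compatible with Order-Preservation

A *center* is a map $c$ from tasks to labels. Its distance from an input $x$ is $\rho(x,c)=\Pr_{f\sim\pi}[f(x)\ne c(f)]$.

**Definition 2.** The *partition error* with $M$ cells is

$$Q(M)=\max_P\ \min_{c_1,\dots,c_M}\ \mathbb E_{x\sim P}\min_j\rho(x,c_j).$$

Equivalently, the inputs are split into $M$ cells before the task is drawn, and each cell then receives its best label.

**Theorem 1.** For every $\pi$, every learner $\mathcal A$ and every integer $M\ge\exp(11L^{10}/\delta^{16})$,

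$$\mathrm{err}_n(\mathcal A)+\mathrm{rev}_n(\mathcal A)\ \ge\ Q(M)-27\delta .$$

**Theorem 2.** For all $M,m\ge 1$ and $N\ge K$, put $q=Q(M)+\sqrt{\ln M/(2m)}$. Then

$$\mathrm{err}_N(\text{majority }K\text{NN})\le q+\frac1{\sqrt K}+\frac{K2^m}{N},\qquad \mathrm{err}_N(\text{soft }K\text{NN})\le 2q+\frac{K2^m}{N}.$$

Together they give our main result.

**Theorem 3.** Let $m=\lceil12L^{10}/\delta^{18}\rceil$, let $K\ge\delta^{-2}$ be odd, and let $N\ge K2^m/\delta$. For every $\pi$ and every learner $\mathcal A$,

$$\mathrm{err}_N(\text{majority }K\text{NN})\ \le\ \mathrm{err}_n(\mathcal A)+\mathrm{rev}_n(\mathcal A)+30\delta .$$

The soft rule has error at most twice the right-hand side.

Thus one $K$NN rule, which sees $\pi$ only through $m$ sampled tasks, competes with all order-preserving learners at once. A learner whose error is lower than that rule's by $\Delta$ has reversal at least $\Delta-30\delta$. The factor two for the soft rule is that of Cover and Hart [12]. The theorem compares accuracies. It does not say that the $K$NN-Shapley values approximate those of $\mathcal A$.

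The main difficulty is in Theorem 1. A rank identifies a point completely, so monotonicity in the ranks does not obviously hide anything from the learner. We give the inputs random heavy-tailed frequencies. Their fluctuations let us turn two distributions with roughly equal rank histograms into two samples, one of which dominates the other point by point. We then find an input distribution whose rank histogram barely changes when it is restricted to the inputs on which two random tasks agree. On those inputs, no learner can tell the two tasks apart.

### 3.3 Training Sets Without Repeated Points

The hard training sets contain repeated inputs. For learners without a seed, exact repeats can be replaced by points that differ in an irrelevant attribute.

**Proposition 1.** Extend the inputs to $X\times\mathbb N$, with tasks that ignore the second coordinate. Let $\mathcal A$ have no seed, so that all its randomness is averaged in $U$. Suppose that for each task and validation input there is a ranking of $X\times\mathbb N$ such that $U(T)\le U(T')$ whenever $T\preceq T'$ and neither list has a repeated point. Then the supremum of the error of $\mathcal A$ over finitely supported input distributions is at least $Q(M)-28\delta$, with $M$ as in Theorem 1.

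## 4. Case Study: One Relevant Feature

Let $X=\{0,1\}^d$, and let $\pi$ be uniform over the $d$ coordinate functions. Choosing any coordinate consistent with the sample gives error at most $(1+\ln d)/n$, by a union bound.

### 4.1 The Trade-off

**Theorem 4.**

(a) If $d\ge5L^7/\delta^{10}$, every learner has $\mathrm{err}_n+\mathrm{rev}_n\ge\frac12-25\delta$.

(b) For every $t\in[0,\frac12]$, some learner has $\mathrm{rev}_n\le t$ and $\mathrm{err}_n\le\frac12-t+d/n$.

(c) There is an absolute constant $C$ with the following property. If $d\ge(L/\delta)^C$, then $X$ has a subset $X'$ of size at most $n(L/\delta)^C$ such that every learner on the input space $X'$ has $\mathrm{err}_n+\mathrm{rev}_n\ge\frac12-26\delta$.

By (a), an order-preserving learner needs $\exp(\Omega(d^{1/7}))$ samples to beat guessing by a constant. By (a) and (b), the optimal trade-off is $\mathrm{err}+\mathrm{rev}=\frac12\pm o(1)$ when $d\ll n\le\exp(o(d^{1/7}))$.

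Part (c) shows that the scored pool need only be slightly larger than the training set. A lookup table is order-preserving and reaches error $\delta$ with $|X'|/\delta$ samples. On this pool, therefore, no order-preserving learner improves on memorization by more than a polylogarithmic factor.

### 4.2 A Polynomial Bound Is Impossible

**Theorem 5.** For $0<\epsilon\le1/4$, there is an order-preserving learner with a seed that has $\mathrm{err}_n=O(\epsilon)$ for some $n=\exp\big(O(\epsilon^{-2}\sqrt d\,\ln^2(d/\epsilon))\big)$.

Under uniform inputs, the expected maximum of the fraction of coordinates on which $x$ agrees with one of $M$ given vectors is at most $\frac12+\sqrt{\ln M/(2d)}$, by Hoeffding's lemma. Hence $Q(M)\ge\frac12-\sqrt{\ln M/(2d)}$. For the same reason, soft $K$NN over any task-independent embedding has error at least $\frac12-\sqrt{\ln N/(2d)}$.

Theorem 5 then has two consequences. The exponent $10$ in Theorem 1 cannot be lowered below $2$, and the soft-rule statement of Theorem 3 fails for $N$ polynomial in $n$.

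## 5. Conclusion

In the noiseless binary setting studied here, order-preservation alone limits a learner to what nearest neighbors achieve over a task-independent embedding with quasi-polynomially many samples. Neither a better score nor more computation removes this limit.

The results are asymptotic, and the exponents are not tight. The optimal exponent in Theorem 1 lies between $2$ and $10$, and the exponent for feature selection lies between $1/7$ and $1/2$. The bounds concern worst-case input distributions and rankings that stay fixed while the training set changes. They do not exclude scores that are recomputed for each training set.

## Appendix A. Proof of Theorem 1

Set

$$s=\frac\delta L,\qquad \alpha=1-s,\qquad k=\lceil s^{-4}\rceil,\qquad \theta=\delta^2s^3,\qquad \tau=\frac{e^{-L}}{2k+1}.$$

Then $s<\frac12$, $\ 2k+1\le3s^{-4}$, $\ e^{-L}\le\delta/n$ and $\ln(2/\tau)\le10L$. For a nonnegative measure $\nu$, write $|\nu|$ for its mass and $\nu(h)=\sum_u\nu(u)h(u)$.

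### A.1 Coupling Heavy-Tailed Samples

Let $S>0$ be the stable variable with $\mathbb Ee^{-tS}=e^{-t^\alpha}$. For a nonzero measure $\mu$ on a finite set, define the random measure $W_\mu(u)=\mu(u)^{1/\alpha}S_u$, with independent copies $S_u$ of $S$. Laplace transforms show that $|W_\mu|$ has the law of $|\mu|^{1/\alpha}S$, and that the sum of independent $W_\mu$ and $W_\nu$ has the law of $W_{\mu+\nu}$.

A *$\mu$-sample* is obtained by drawing $P_\mu=W_\mu/|W_\mu|$ and then drawing $n$ independent points from $P_\mu$. We use two known facts.

**(F1)** [13] $P_\mu$ can be generated by putting masses $w_1,w_2,\dots$ on i.i.d. points $v_1,v_2,\dots\sim\mu/|\mu|$, where the random probability vector $w$ is independent of the points. If an index $J_0$ is drawn from $w$, then $w_{J_0}\sim\mathrm{Beta}(s,\alpha)$.

Consequently, each point of a $\mu$-sample has law $\mu/|\mu|$. Also, for further conditionally independent draws $J_1,\dots,J_n$ from $w$,

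$$\Pr\big[J_0\notin\{J_1,\dots,J_n\}\big]=\prod_{i=1}^n(1-s/i)\ge1-\delta. \tag{1}$$

**(F2)** [14] $S$ has the law of $(V/E)^{s/\alpha}$, where $E$ is standard exponential and $V$ is a positive variable independent of $E$.

Let $(p_i)_{i=-k}^{k}$ be the probability vector proportional to $e^{-L|i|/k}$. Then $p_i\ge\tau$ and $p_{\pm k}\le\delta/n$.

Given a distribution $\mu$ and a ranking, lay the atoms of $\mu$ along $[0,1]$ in increasing rank, and cut $[0,1]$ into intervals of lengths $p_{-k},\dots,p_k$. This writes $\mu=\sum_i\mu_i$ with $|\mu_i|=p_i$. Every point in the support of $\mu_i$ is $\preceq$ every point in the support of $\mu_{i+1}$.

**Lemma 2.** Let $h\ge0$ with $h\mu\ne0$, and let

$$Z=\Big(\sum_i\big(\mu_i(h)/p_i-1\big)^2\Big)^{1/2}.$$

A $\mu$-sample $T$ and an $h\mu$-sample $T'$ can be coupled so that $\Pr[T\not\preceq T']\le5\delta+Z/s$.

*Proof.* We may assume $Z\le\frac12$, since otherwise the bound exceeds $1$. Then $p_i'=\mu_i(h)$ lies in $[p_i/2,3p_i/2]$. Build $W_\mu$ from independent pieces $W_{\mu_i}$ with masses $Y_i$. Build $W_{h\mu}$ from independent pieces $W_{h\mu_i}$ with masses $Y_i'$.

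We compare $Y_i$ with $Y'_{i+1}$. By (F2), they have the laws of one and the same function of $V$ and an independent exponential variable, whose rate is $p_i^{1/s}$ and $(p'_{i+1})^{1/s}$ respectively. Exponential laws with rates $a,b$ have Hellinger affinity

$$\frac{2\sqrt{ab}}{a+b}=\frac1{\cosh(\frac12\ln(a/b))}\ge e^{-\ln^2(a/b)/8}.$$

Affinities multiply over independent coordinates, and total variation is at most $\sqrt{1-\text{affinity}^2}$. So the total variation distance between $(Y_i)_{i<k}$ and $(Y'_{i+1})_{i<k}$ is at most

$$\frac1{2s}\Big(\sum_{i<k}\ln^2\frac{p'_{i+1}}{p_i}\Big)^{1/2}\le\frac{2Z+L\sqrt{2/k}}{2s}\le\frac Zs+\delta .$$

Here we used $|\ln(1+z)|\le2|z|$ for $|z|\le\frac12$, and $|\ln(p_{i+1}/p_i)|=L/k$. Couple the two families of pieces so that, outside an event of this probability, $Y_i=Y'_{i+1}$ for all $i<k$.

To draw a point of $T$, choose an index $I$ with probabilities proportional to $(Y_i)$, and sample from the normalized $I$th piece. Draw a point of $T'$ likewise, with index $I'$.

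When the masses match, the law of $I+1$ given $I\ne k$ equals the law of $I'$ given $I'\ne-k$. We can therefore arrange that $I'=I+1$ unless $I=k$ or $I'=-k$. If $I'=I+1$, the two points are correctly ordered. Do this independently for each of the $n$ pairs, given the pieces.

By (F1) applied to the index set, $\Pr[I=k]=p_k$ and $\Pr[I'=-k]=p'_{-k}/\sum_ip_i'\le3p_k$. A union bound adds at most $4np_k\le4\delta$. ∎

### A.2 Regular Distributions Are Hard

For a distribution $\mu$ on $X$, put $b_f=\mu(f)$ and $B(\mu)=\mathbb E_f\min(b_f,1-b_f)$. Call $\mu$ *$\gamma$-regular* if

$$\mathbb E_{g\sim\pi}\big[\nu(g-b_g)^2\big]\le\gamma^2\quad\text{for all measures }0\le\nu\le\mu/\tau\text{ with }|\nu|\le1 ,$$

where $\nu(g-b_g)^2$ is the square of the integral.

**Lemma 3.** Let $\mu$ be $\gamma$-regular. Suppose that those values $b_f$ that lie in $[\delta,1-\delta]$, for $f$ in the support of $\pi$, can be covered by $G$ intervals of length $\theta$, where $G\gamma^2\le\theta^2$. Then every learner satisfies

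$$\mathrm{err}_n+\mathrm{rev}_n\ge B(\mu)-25\delta.$$

One can always take $G\le1/\theta$, so $\gamma^2\le\theta^3$ suffices.

*Proof.* Partition the tasks in the support of $\pi$ with $b_f\in[\delta,1-\delta]$ into at most $G$ groups. For each group $\Gamma$, choose $b=b_\Gamma\in[\delta,1-\delta]$ within $\theta$ of all its values $b_f$. For $f,g\in\Gamma$, define

$$h_{fg}=\frac{fg}{b}+\frac{(1-f)(1-g)}{1-b},\qquad \sigma(f,g)=\frac{\pi(f)\pi(g)}{\pi(\Gamma)} .$$

The function $h_{fg}=h_{gf}$ vanishes wherever $f\ne g$. The measure $\sigma$ on ordered pairs has mass at most $1$.

Fix the seed and a validation input $x$. For each $f$, fix a ranking that attains $\mathrm{rev}_{f,x}$. Let $Z_{fg}$ be the quantity in Lemma 2 for this ranking and $h=h_{fg}$, and put $\eta_{fg}=5\delta+Z_{fg}/s$.

*Step 1: restricting to $f=g$ barely changes the rank histogram.* The distributions $\nu_i=\mu_i/p_i\le\mu/\tau$ depend on $f$ but not on $g$. We have

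$$\nu_i(h_{fg})-1=\frac{\nu_i(f(g-b))}{b}-\frac{\nu_i((1-f)(g-b))}{1-b},$$

and hence

$$|\nu_i(h_{fg})-1|\le\frac{|\nu_i(f(g-b_g))|+|\nu_i((1-f)(g-b_g))|+\theta}{\delta}.$$

Apply regularity to the measures $f\nu_i$ and $(1-f)\nu_i$. The square of each of the first two terms in the numerator has $\sigma$-integral at most

$$\sum_\Gamma\sum_{f\in\Gamma}\frac{\pi(f)\gamma^2}{\pi(\Gamma)}\le G\gamma^2\le\theta^2.$$

Therefore $\int Z_{fg}^2\,d\sigma\le9(2k+1)\theta^2/\delta^2\le27\delta^2s^2$. By Cauchy–Schwarz,

$$\int\eta_{fg}\,d\sigma\le11\delta. \tag{2}$$

*Step 2: pairing tasks that disagree at $x$.* Let $T$ be a $\mu$-sample, and put

$$\ell(f)=1-\mathbb E\,U_{f,x}(T)+\mathrm{rev}_{f,x}\ge0.$$

We claim that for $f,g\in\Gamma$ with $f(x)\ne g(x)$,

$$\ell(f)+\ell(g)\ge1-\eta_{fg}-\eta_{gf}. \tag{3}$$

If $h_{fg}\mu=0$, then $\eta_{fg}>1$ and (3) is trivial. Otherwise let $T'$ be an $h_{fg}\mu$-sample, whose law depends on neither ranking. Lemma 2 gives $\ell(f)\ge1-\mathbb E\,U_{f,x}(T')-\eta_{fg}$, and likewise for $g$. The two tasks label $T'$ identically and disagree at $x$, so $U_{f,x}(T')+U_{g,x}(T')=1$. This proves (3).

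Let $a_\Gamma^y=\pi\{f\in\Gamma:f(x)=y\}$. Sum (3) over all groups and all $f,g\in\Gamma$ with $f(x)=1$ and $g(x)=0$, using the weights $\pi(f)\pi(g)/\max(a_\Gamma^0,a_\Gamma^1)$. These weights have three properties:

- Within $\Gamma$, they sum to $\min(a^0_\Gamma,a^1_\Gamma)$.
- The weights of the pairs containing a given task $f$ sum to at most $\pi(f)$.
- The weight of a pair is at most $2\sigma(f,g)=2\sigma(g,f)$.

Together with (2), this gives

$$\mathbb E_f\,\ell(f)\ge\sum_\Gamma\min(a_\Gamma^0,a_\Gamma^1)-22\delta .$$

*Step 3: averaging over $x\sim\mu$.* Put $D_\Gamma(x)=\sum_{f\in\Gamma}\pi(f)(f(x)-b_f)$. Then

$$\min(a_\Gamma^0,a_\Gamma^1)\ge\sum_{f\in\Gamma}\pi(f)\min(b_f,1-b_f)-|D_\Gamma(x)|.$$

Let $\nu$ be the restriction of $\mu$ to $\{D_\Gamma>0\}$. Since $\mu(D_\Gamma)=0$, regularity and Cauchy–Schwarz give

$$\mu(|D_\Gamma|)=2\nu(D_\Gamma)\le2\gamma\sqrt{\pi(\Gamma)}.$$

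The sum of these bounds over the groups is at most $2\gamma\sqrt G\le2\theta\le\delta$. The tasks in no group contribute at most $\delta$ to $B(\mu)$. Averaging also over the seed, we obtain

$$\mathbb E\,[1-U_{f,\tilde x}(T)]+\mathrm{rev}_n\ge B(\mu)-24\delta, \tag{4}$$

where $\tilde x\sim\mu$ is independent of the $\mu$-sample $T$.

*Step 4: one distribution for training and validation.* Draw $P=P_\mu$ independently of the task and the seed. Draw $(T,x)\sim P^{n+1}$ as in (F1), with $x=v_{J_0}$.

Set $\tilde x=x$ if $J_0\notin\{J_1,\dots,J_n\}$, and otherwise let $\tilde x$ be a fresh draw from $\mu$. Then $\tilde x\sim\mu$ is independent of $T$, and $\Pr[x\ne\tilde x]\le\delta$ by (1). The error averaged over $P$ is therefore within $\delta$ of the expectation in (4). That average is at most $\mathrm{err}_n$. ∎

### A.3 Finding a Regular Distribution

Suppose that for all distributions $\nu$,

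$$\mathbb E_f\,(\nu(f)-\mu(f))^2\le\lambda\,\mathrm{KL}(\nu\|\mu). \tag{5}$$

Then $\mu$ is $\gamma$-regular with $\gamma^2=10\lambda L$. Indeed, if $\nu\le\mu/\tau$ and $|\nu|\le1$, apply (5) to the distribution $\nu+(1-|\nu|)\mu\le2\mu/\tau$, whose divergence from $\mu$ is at most $\ln(2/\tau)$.

The entropy-penalized choice of $\mu$ below is in the spirit of the measure decompositions in [15, 16].

**Lemma 4.** If $\lambda>0$ and $\ln(\delta M)\ge(1+1/\lambda)/\delta$, then some $\mu$ satisfies (5) and $B(\mu)\ge Q(M)-2\delta$.

*Proof.* Write $Q=Q(M)$. If $Q<\delta$, a point mass works. Otherwise let $P$ attain $Q$, and call a set of the form $\{x:\rho(x,c)\le Q-\delta\}$ a *ball*.

As long as some ball has remaining $P$-mass above $1/M$, remove it. This stops after fewer than $M$ steps, leaving some mass $r$. Using the removed centers in Definition 2 gives $Q\le Q-\delta+r$, so $r\ge\delta$. The normalized remainder $\mu_0$ thus gives every ball mass at most $1/(\delta M)$.

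Let $\mu$ maximize

$$\Phi(\nu)=\mathbb E_f[\nu(f)^2]-\lambda\,\mathrm{KL}(\nu\|\mu_0)$$

over distributions on the support of $\mu_0$. Since $\Phi(\mu)\ge\Phi(\mu_0)\ge0$, we have $\mathrm{KL}(\mu\|\mu_0)\le1/\lambda$.

The function $-t\ln t$ has infinite slope at $0$, so $\mu$ has the same support as $\mu_0$. On this support, the first-order condition reads

$$\lambda\ln\frac{\mu(x)}{\mu_0(x)}=2\,\mathbb E_f[\mu(f)f(x)]+\text{const}.$$

Substituting it into $\Phi$ gives, for every $\nu$ on this support,

$$0\le\Phi(\mu)-\Phi(\nu)=\lambda\,\mathrm{KL}(\nu\|\mu)-\mathbb E_f(\nu(f)-\mu(f))^2 .$$

For other $\nu$ the divergence is infinite, so (5) holds.

For a ball $A$, the data processing inequality gives $\mu(A)\ln(\delta M)\le\mathrm{KL}(\mu\|\mu_0)+\ln2$. Hence $\mu(A)\le\delta$. Let $c(f)$ be the majority label of $f$ under $\mu$. Then

$$B(\mu)=\mathbb E_{x\sim\mu}\,\rho(x,c)\ge(1-\delta)(Q-\delta)\ge Q-2\delta. \qquad ∎$$

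To prove Theorem 1, take $\lambda=\theta^3/(10L)=\delta^{15}/(10L^{10})$. The assumption on $M$ implies the hypothesis of Lemma 4. The resulting $\mu$ is regular with $\gamma^2=\theta^3$, so Lemma 3 gives $\mathrm{err}_n+\mathrm{rev}_n\ge Q(M)-27\delta$. ∎

## Appendix B. Proofs of Lemma 1 and Theorems 2 and 3

*Lemma 1.* Call $u$ correct if $f(u)=f(x)$. From lowest to highest, rank the incorrect points by increasing distance to $x$, and then the correct points by decreasing distance.

Fix all tags and all training points but one. The remaining point has an effect only if it enters the $K$ nearest, in which case it displaces the same neighbor (if any) whichever point it is. A correct point that enters cannot lower the number of correct neighbors, and an incorrect one cannot raise it. If a point enters, so does any point at least as near with the same tag. So the number of correct neighbors is nondecreasing in the rank, and so are both utilities. ∎

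*Theorem 2.* Fix $P$ and optimal centers $c_1,\dots,c_M$. Let $j(x)$ be the first index minimizing $\frac1m\sum_i\mathbb 1[f_i(x)\ne c_j(f_i)]$. Given the seed, $j$ is constant on each *cell*, that is, on each set of inputs with the same embedding. Hoeffding's bound on the expected maximum of $M$ deviations gives

$$\mathbb E\,\rho(x,c_{j(x)})\le\min_j\rho(x,c_j)+\sqrt{\ln M/(2m)} .$$

Let $\beta$ be the conditional $P$-probability of the minority label of $f$ in the cell of $x$. The predictor $x\mapsto c_{j(x)}(f)$ is constant on cells, so $\mathbb E\beta\le q$.

Among any $N+1$ points, at most $K2^m$ lie in cells containing at most $K$ of them. By exchangeability, the cell of $x$ has fewer than $K$ training points with probability at most $K2^m/N$.

Otherwise, given the cells of all points, $x$ and its $K$ neighbors are i.i.d. draws from that cell. The soft rule then errs with probability $2\beta(1-\beta)\le2\beta$. The majority rule errs with probability at most

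$$\beta+(1-2\beta)e^{-K(1-2\beta)^2/2}\le\beta+K^{-1/2}. \qquad ∎$$

*Theorem 3.* Take $M=\lceil\exp(11L^{10}/\delta^{16})\rceil$. Then each of $\sqrt{\ln M/(2m)}$, $K^{-1/2}$ and $K2^m/N$ is at most $\delta$. Combine Theorems 1 and 2. ∎

## Appendix C. Proof of Proposition 1

We use Ramsey homogenization, as in lower bounds for private learning [17].

Take $\mu$ from the proof of Theorem 1. If $\mu(u)\ge\tau$ for some $u$, then regularity applied to the point mass at $u$ gives $B(\mu)\le\mathbb E_f|f(u)-b_f|\le\gamma\le\delta$, and the claim is trivial. So assume that all atoms of $\mu$ are below $\tau\le\delta/n$.

Fix $\kappa>0$ and an integer $J>n|X|!$. Call the second coordinate of an input its *identifier*. Given $n+1$ identifiers in increasing order, there are finitely many ways to assign them to $n$ labeled training inputs and one validation input from $X$. Color the tuple by the table of the corresponding outputs of $\mathcal A$, rounded down to multiples of $\kappa$. By Ramsey's theorem, some infinite set of identifiers is monochromatic.

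From this set, give each $u\in X$ its own block of consecutive elements $t(u,1)<\dots<t(u,J+1)$. A *lift* of $(T,x)$ attaches $t(u_i,j_i)$ to $u_i$, with distinct $j_i\le J$, and attaches $t(x,J+1)$ to $x$.

Any two lifts order the identifiers in the same way, up to permuting equal training points. Their outputs thus differ by at most $\kappa$. If $x\notin T$, this remains true when $x$ receives any identifier from its block. Define a learner $\mathcal B$ on $X$ by running $\mathcal A$ on one fixed lift of each training multiset and validation input.

Fix $f$ and $x$, and take the ranking of $\mathcal A$ at $(x,t(x,J+1))$. For each $j\le J$, it induces a ranking of $X$ through the points $(u,t(u,j))$. By the pigeonhole principle, some $n$ indices $j_1,\dots,j_n$ induce the same ranking. If $T\preceq T'$ in that ranking, their lifts with these indices are ordered and have no repeats. Hence $\mathrm{rev}_n(\mathcal B)\le2\kappa$.

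Now draw $P_\mu$, and form an input distribution for $\mathcal A$ by attaching to each sampled $u$ the identifier $t(u,j)$, with $j\le J$ uniform. In Step 4 of Lemma 3, we have $x=\tilde x\notin T$ except with probability $2\delta$. The indices $j$ of the training points are distinct except with probability $n^2/J$. By (4) applied to $\mathcal B$, the average error of $\mathcal A$ is at least

$$B(\mu)-26\delta-3\kappa-n^2/J.$$

Let $\kappa\to0$ and $J\to\infty$. ∎

## Appendix D. Proof of Theorem 4

(a) Let $\mu$ be uniform. Pinsker's inequality and subadditivity of entropy give (5) with $\lambda=1/(2d)$. All $b_f$ equal $\frac12$, so we may take $G=1$. Then $\gamma^2=5L/d\le\delta^{10}/L^6=\theta^2$, and Lemma 3 applies with $B(\mu)=\frac12$.

(b) Consider the rule that follows the consistent coordinates when they all agree at $x$, and otherwise flips a coin. Its utility is $\frac12$ or $1$, so its reversal is at most $\frac12$. It flips only if some coordinate is wrong at $x$ and right on all of $T$. By exchangeability, this has probability at most $d/(n+1)$. Use this rule with probability $2t$, and flip a coin otherwise.

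(c) Let $R=\lceil2/(\tau\theta^3)\rceil\le n(L/\delta)^C$. For $d\ge(L/\delta)^C$, Hoeffding's inequality shows that, with positive probability, $R$ uniform points have all pairwise Hamming distances within $\theta^3d/4$ of $d/2$. Let $X'$ be such a set, and let $\mu$ be uniform on it.

Put $\chi=2f-1$. Distinct $u,v\in X'$ satisfy $|\mathbb E_f\,\chi(u)\chi(v)|\le\theta^3/2$. Hence, for $\nu\le\mu/\tau$ with $|\nu|\le1$,

$$\mathbb E_f[\nu(\chi)^2]\le\frac1{\tau R}+\frac{\theta^3}2\le\theta^3 .$$

Since $\nu(f-b_f)=\frac12(\nu(\chi)-|\nu|\mu(\chi))$, the distribution $\mu$ is regular with $\gamma^2=\theta^3$. Also $B(\mu)=\frac12-\frac12\mathbb E_f|\mu(\chi)|\ge\frac12-\delta$. Apply Lemma 3. ∎

## Appendix E. Proof of Theorem 5

The learner uses a hash to store the evidence for different coordinates at different depths of one ranking. Notation in this appendix is local, and inputs and labels take values $\pm1$. Put

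$$\ell=\lceil\ln(d/\epsilon)\rceil,\quad \eta=\epsilon/\ell,\quad k=\lceil2\sqrt d\rceil,\quad J=8d\ell,\quad B=\lceil1/(\epsilon\eta)\rceil,\quad t_r=(1-1/k)^r .$$

*Slot* $r\ge0$ is the interval $(t_{r+1},t_r]$, of length $t_r/k$. Divide the first $BJ$ slots into $B$ consecutive *windows* of $J$ slots each.

**The seed** has three independent parts:

- a uniformly random window;
- a uniformly random assignment $r\mapsto i(r)$ of the window's slots to coordinates, with $8\ell$ slots per coordinate (set $i(r)=1$ outside the window);
- for each input $u$, an independent uniform sign $\sigma(u)$ and an independent uniform point of $(0,1]$, whose slot we call $r(u)$.

**The learner.** At validation input $x$, give the example $(u,y)$ the score

$$\psi(u,y)=3\sigma(u)(r(u)+1)+y\,u_i\,x_i,\qquad i=i(r(u)),$$

except that $\psi(x,y)=y\cdot\infty$. For each slot $r$ in the window, compute

$$v_r=\frac{2k}{n\,t_r}\sum_{(u,y)}\Big(\mathbb 1[\psi(u,y)\ge3r+4]-\mathbb 1[\psi(u,y)\le-3r-4]\Big),$$

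where the sum is over the training examples. Let $\hat v_i$ be the lower median of the $v_r$ with $i(r)=i$.

If the scores $+\infty$ and $-\infty$ occur unequally often, predict the sign of the more frequent one. Otherwise predict $+1$ exactly when $\sum_i\sinh(\hat v_i/\eta)\ge0$.

The prediction is nondecreasing in every score. So ranking $u$ by $f(x)\psi(u,f(u))$ gives zero reversal.

**One slot.** Fix $P$ and $f$. For a slot $r$, a coordinate $i$ and a sign $z$, put $V_{r,i,z}=\frac{2k}{t_r}\sum_uP(u)\xi(u)$, where

$$\xi(u)=\begin{cases}\sigma(u),&r(u)>r,\\ \frac12\big(\sigma(u)+zf(u)u_i\big),&r(u)=r,\\ 0,&r(u)<r.\end{cases}$$

If $x\notin T$, then $v_r$ is the empirical version of $V_{r,i(r),x_{i(r)}}$. The $\xi(u)$ are independent, bounded by $1$, and nonzero with probability at most $t_r$. Their means are $zf(u)u_i\,t_r/(2k)$.

Let $\beta=\epsilon\eta^2/(dk^2)$. Call $u$ *heavy* for $r$ if $P(u)>t_r/\epsilon$, *light* if $P(u)\le\beta t_r$, and *medium* otherwise. Call slot $r$ *good* if the following three conditions hold for all $i$ and $z$.

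1. The heavy inputs contribute $0$ to $V_{r,i,z}$. There are fewer than $\epsilon/t_r$ of them, so this fails with probability at most $\epsilon$.
2. The contribution of the light inputs is within $\eta$ of its mean. Its variance is at most $4k^2\beta$. By Chebyshev's inequality and a union bound over $(i,z)$, this fails with probability at most $8\epsilon$.
3. The medium inputs contribute at most $\eta$ in absolute value.

For the third condition, the contribution is bounded for all $(i,z)$ by $\frac{2k}{t_r}\sum_{u\text{ medium}}P(u)\mathbb 1[r(u)\ge r]$. The mean of this bound is $2k$ times the mass of the medium inputs. Each input is medium for at most $1+k\ln\frac1{\epsilon\beta}=O(k\ell)$ slots. For $r$ uniform among the $BJ$ slots, the mean is therefore $O(k^2\ell/(BJ))=O(\epsilon\eta)$. By Markov's inequality, the condition fails with probability $O(\epsilon)$.

**All coordinates.** By Markov's inequality, with probability $1-O(\epsilon)$ at most a quarter of the window's slots are bad. Goodness does not depend on the assignment $i(\cdot)$. By Hoeffding's inequality for sampling without replacement, more than half of each coordinate's slots are then good, except with probability $de^{-\ell}\le\epsilon$.

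Let $\Lambda$ be the set of inputs that are light for every slot of the window, and put $c_i=\sum_{u\in\Lambda}P(u)f(u)u_i$. For each input, there is at most one window in which it is light for some slots but not all. In the chosen window, such inputs have expected mass at most $1/B$, hence mass at most $\eta$ except with probability $\epsilon$. The good slots then satisfy $|V_{r,i,z}-zc_i|\le3\eta$.

Take

$$n=\lceil4J/(\beta t_{BJ}^2)\rceil=\exp\big(O(\epsilon^{-2}\sqrt d\,\ell^2)\big).$$

For fixed $x$, Chebyshev's inequality shows that the $J$ relevant empirical versions are all within $\eta$ of their population values, except with probability $\epsilon$. An input $x\notin\Lambda$ has $P(x)>\beta t_{BJ}$, so it is absent from $T$ with probability at most $1/(n\beta t_{BJ})\le\epsilon$.

Thus, for each $x$, except with probability $O(\epsilon)$, either $x\in T$ and the prediction is correct, or

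$$x\in\Lambda\quad\text{and}\quad|\hat v_i-x_ic_i|\le4\eta\ \text{ for all }i. \tag{6}$$

**The final vote.** Give each of the $2d$ predictors $u\mapsto zu_i$ the weight $\exp(zc_i/\eta)$. If such a predictor errs on a subset of $\Lambda$ of mass $a$, then $zc_i=P(\Lambda)-2a$. The target is one of these predictors and has $a=0$. So the weighted average of $a$ is at most $\epsilon+2de^{-2\epsilon/\eta}\le2\epsilon$.

Under (6), $\exp(\pm\hat v_i/\eta)$ is within a factor $e^4$ of the weight of the predictor on coordinate $i$ that outputs $\pm1$ at $x$. A mistake therefore requires the predictors that are wrong at $x$ to carry at least a fraction $1/(1+e^8)$ of the total weight. The weights do not depend on $x$. By Markov's inequality, the inputs in $\Lambda$ with this property have mass at most $2\epsilon(1+e^8)$.

The total error is $O(\epsilon)$ for every $P$ and $f$. ∎
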